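# Merging versus Ensembling for General Outcomes: Transition Points from Statistical Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several studies can be used to train a predictor either by merging them or by averaging the predictions of models fitted to each one. For continuous outcomes and ridge regression, Guan, Parmigiani and Patil found a level of between-study heterogeneity at which the better strategy changes, and they left other outcomes as an open problem. We solve that problem, for large studies, in smooth parametric likelihood models with correlated Gaussian random effects. This covers binary, count and censored survival outcomes, any smooth Bregman loss and any test design. We expand the risk difference with an error bound that is uniform in the number of studies, and use it to determine the exact number of transition points in a fixed range of heterogeneity. When many studies sample one population and the between-study covariance is proportional to the within-study sampling covariance, the transition occurs where the two are equal, for every nondegenerate model and loss. In general the transition need not be unique: in a logistic regression with two binary predictors, merging wins at low heterogeneity, then ensembling, then merging again.

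## Introduction

The relationship between predictors and an outcome often changes from one study to the next. An analyst with several training studies must therefore decide whether to fit one model to all of them or to combine separate fits. Patil and Parmigiani (2018) observed empirically that merging does better for similar studies and ensembling does better for heterogeneous ones.

Guan, Parmigiani and Patil (2019), henceforth GPP, explained this for ridge regression with uncorrelated random effects. Their main theorem gives a transition point beyond which ensembling has the smaller prediction error. Shyr et al. (2022) extended it to boosting with linear learners. Pesaran and Yang (2023) make a related comparison for linear panels, and Ramchandran and Mukherjee (2026) treat high-dimensional ridge regression under covariate shift. All these comparisons concern learners that are linear in the outcomes. In their Discussion, GPP ask for a theory that covers outcomes such as binary and time-to-event data, and they suggest asymptotic expansions. We know of no earlier transition point theorem for such outcomes.

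For nonlinear estimators, Brownlees and Morozov (2022) study averaging to first order under local heterogeneity. First-order theory cannot settle the most basic case, that of equally large studies drawn from one population of predictors, because the two strategies then tie. Second-order results are available without heterogeneity. Liu and Ihler (2014) related the cost of combining local estimates to the statistical curvature of Efron (1975); see also Rosenblatt and Nadler (2016). Komaki (1996) and Fushiki, Komaki and Aihara (2005) showed that a mixture of fitted distributions can gain by leaving the model, in a direction given by the mixture curvature. We use ideas from both lines of work.

In this paper, we show that the risk difference equals the expression of GPP, evaluated at the Fisher information matrices, plus explicit curvature terms and a controlled remainder. The new terms are quadratic in the heterogeneity, and they decide the comparison when the first-order terms tie. We deduce necessary and sufficient conditions for ensembling to win, identify a transition point common to all outcome types, and give a logistic model with two transition points.

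## Problem Definition

### General Notation

For matrices $A$ and $M$, write $A[M]=\operatorname{tr}(AM)$. For a list of matrices $A=(A^1,\dots,A^P)$, $A[M]$ is the vector with entries $A^a[M]$. We abbreviate $K^{-1}\sum_{k=1}^K$ to $\operatorname{avg}$ and denote joint cumulants by $\operatorname{cum}$.

### Data Generating Model

There are $K\ge2$ training studies, with sizes $N_k$ and mean size $n$. Individual $j$ of study $k$ has fixed predictors $x_{jk}$. Given independent random effects $\gamma_k$, the outcomes are independent, with
$$Y_{jk}\sim p(\cdot\mid x_{jk},\beta+\gamma_k),\qquad \gamma_k\sim N(0,G),\qquad G=\sigma^2G_0. \tag{1}$$
Here $\beta\in\mathbb R^P$ and $G_0$ is any positive semidefinite matrix with trace $P$. Thus $\sigma^2=\operatorname{tr}(G)/P$ is the heterogeneity measure of GPP. The density $p(y\mid x,\theta)$ is positive and smooth in $\theta$. We write $\ell=\log p$ and $s=\nabla\ell$.

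To average over random predictors, include them in $Y_{jk}$ and let $x_{jk}$ be constant.

### Penalized Likelihood Prediction Models

Let $\Theta$ be a closed ball with $\beta$ in its interior, and let $\Omega$ be a fixed positive semidefinite matrix. The estimator $\hat\theta_k$ maximizes over $\Theta$ the log-likelihood of study $k$ minus $\lambda_k\theta^T\Omega\theta/2$. The merged estimator $\hat\theta$ maximizes over $\Theta$ the total log-likelihood minus $\lambda\theta^T\Omega\theta/2$.

A parameter $\theta$ yields a prediction $\mu_\theta(\xi)\in\mathbb R$ at each test point $\xi$. The two learners are
$$\mu_{\rm merge}=\mu_{\hat\theta},\qquad \mu_{\rm ens}=\sum_k w_k\mu_{\hat\theta_k}.$$
The penalties and weights are nonnegative and fixed in advance, with $\sum_kw_k=1$.

### Performance Metric

The test study has its own random effect $\gamma_0$, and its points follow a probability measure $\nu$. Let $\phi$ be smooth with $\phi''>0$ on an open interval, and let $D_\phi(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)$. Up to a term that does not involve the learner, the Bregman risk is
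$$R(\hat\mu)=E\int\{-\phi(\hat\mu)-\phi'(\hat\mu)(\mu_{\beta+\gamma_0}-\hat\mu)\}\,d\nu .$$
We study $\Delta(\sigma^2)=R(\mu_{\rm merge})-R(\mu_{\rm ens})$, which is positive when ensembling wins.

If $\mu_\theta(x)$ is the mean outcome, then $\phi(u)=u^2$ gives mean squared prediction error, and other choices give the binomial or Poisson deviance. To average whole predictive distributions under log loss, take $\xi=(x,y)$, $\mu_\theta=p(y\mid x,\theta)/p(y\mid x,\beta)$ and $\phi(u)=u\log u$, with $\nu$ the test law under $\beta$.

We take $\sigma\le1$ and assume the following, with bounds that do not depend on $n$, $K$ or $\sigma$.

* **(C1)** For each $i\ge1$, every moment of $\sup_{\theta\in\Theta}|\nabla^i\ell(\theta)|$ is bounded uniformly in $x$, under each parameter in $\Theta$ and under the marginal law of (1).
* **(C2)** There is $c_0>0$ such that $n^{-1}\sum_j{\rm KL}\{p(\cdot\mid x_{jk},\beta)\,\|\,p(\cdot\mid x_{jk},\theta)\}\ge c_0|\theta-\beta|^2$ for all $k$ and $\theta\in\Theta$. The numbers $N_k/n$, $Kw_k$, $\lambda_k$ and $\lambda/K$ are bounded.
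* **(C3)** For $\theta\in\Theta$, the values $\mu_\theta(\xi)$ lie in a compact subinterval of the domain of $\phi$, and their $\theta$-derivatives of each order are bounded. Also $E(\int|\mu_{\beta+\gamma_0}|\,d\nu)^2$ is bounded.

With bounded, well-conditioned predictors, these conditions hold for mean prediction in linear, logistic, probit and Poisson regression. They also hold for distribution prediction in censored proportional hazards models with bounded follow-up and an identifiable spline log-hazard.

## Results

### Overview

Theorem 1 describes the transition points. It follows from Theorem 2, which expands $\Delta$. Proposition 1 and Corollaries 1–3 simplify these results for maximum likelihood.

We need some notation; an omitted parameter argument means $\beta$. Let
$$\mathbb E_k^\theta f=\frac1n\sum_j\int f(y,x_{jk})\,p(y\mid x_{jk},\theta)\,dy,\qquad g_k(\theta,\theta')=\mathbb E_k^\theta s(\theta'),\qquad H_k(\theta)=\mathbb E_k^\theta\, s(\theta)s(\theta)^T,$$
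and let $\mathbb E^\theta$, $g$ and $H$ be their averages over $k$. Put
$$V_k=(nH_k)^{-1},\quad V=(nH)^{-1},\quad \Sigma=G+V,\quad W(\theta)=\int\phi''(\mu_\theta)\nabla\mu_\theta\nabla\mu_\theta^T\,d\nu .$$
Errors are measured by
$$\varepsilon^2=\sigma^2+1/n,\qquad \delta=\max_k\big\{|Kw_k-1|+\|g_k-g\|_{C^3(\Theta\times\Theta)}\big\}.$$
The number $\delta$ records imbalance among the training designs, sizes and weights. It need not be small.

*The linear term.* For matrices $L_1,\dots,L_K$ let
$$R_{\rm lin}(L)=\tfrac12\sum_k\operatorname{tr}\{WL_k(G+V_k)L_k^T\}+\tfrac12\Big|W^{1/2}\Big(\sum_kL_k-I\Big)\beta\Big|^2 .$$
Define $\Delta_{\rm lin}=R_{\rm lin}(L^{\rm merge})-R_{\rm lin}(L^{\rm ens})$, where
$$L_k^{\rm merge}=(KnH+\lambda\Omega)^{-1}nH_k,\qquad L_k^{\rm ens}=w_k(nH_k+\lambda_k\Omega)^{-1}nH_k .$$
In a correctly specified linear model this is the risk difference of GPP, per test individual.

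*The curvature terms.* Let $\psi$ be the matrix obtained by replacing each entry $f$ of $-\nabla^2\ell$ by its residual $f-E_\beta(f\mid x)-\mathbb E(fs^T)H^{-1}s$. Let
$$\Gamma^a(\theta)=\mathbb E^\theta\big[(H^{-1}s)_a(\nabla^2\ell+ss^T)\big],\qquad Q_\theta=\nabla^2\mu_\theta-\sum_a\Gamma^a(\theta)\,\partial_a\mu_\theta ,$$
with everything evaluated at $\theta$. The matrices $\psi$ and $Q$ are versions of the exponential and mixture curvatures (Amari, 1985). Write
$$\mathcal E[M]=\mathbb E\operatorname{tr}(H^{-1}WH^{-1}\psi M\psi),$$
$$\langle M,M'\rangle=\int\phi''(\mu)\,Q[M]\,Q[M']\,d\nu,\qquad \mathcal N(M)=\int\phi''(\mu)\operatorname{tr}(QMQM)\,d\nu .$$

*The loss and penalty term.* Let $\rho=(\sum_k\lambda_k-\lambda)/(Kn)$ and $\bar S=(K-1)\Sigma/K$, and put
$$b=\rho H^{-1}\Omega\beta,\qquad b_0=\frac{\lambda}{Kn}H^{-1}\Omega\beta,$$
$$\chi^a_\theta=\int\phi''(\mu_\theta)\,\partial_a\mu_\theta\,Q_\theta\,d\nu,\qquad \zeta(\theta)=\rho W(\theta)H(\theta)^{-1}\Omega\beta-\tfrac12\chi_\theta[\bar S].$$
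Let $H^{ab}$ be the entries of $H^{-1}$, let subscripts on $\ell$ denote derivatives, and sum over repeated indices. Define
$$(\kappa^a)_{bc}=n^{-2}H^{ai}H^{bj}H^{cl}\,\mathbb E(\ell_{ijl}-\ell_i\ell_j\ell_l)+n^{-1}(G_{ai}\partial_iH^{bc}+G_{bi}\partial_iH^{ac}+G_{ci}\partial_iH^{ab})$$
and
$$\mathcal X=\frac{\operatorname{tr}(\Sigma\nabla\zeta)-\Gamma[\Sigma]^T\zeta}{K}+\frac{(b_0+b)^T\chi[\bar S]-b^T\chi[G+\Sigma/K]}2-\frac{K-1}{2K^2}\sum_a\chi^a[\kappa^a+\Sigma\Gamma^a\Sigma].$$
Proposition 1 shows that $\mathcal X$ often vanishes. Our approximation to $\Delta$ is
$$\tilde\Delta=\Delta_{\rm lin}+\frac{K-1}{2K^2n}\,\mathcal E[G-V]+\frac{K-1}{8K}\Big\{\langle G,G\rangle-\langle V,V\rangle+\frac{3\langle\Sigma,\Sigma\rangle-2\mathcal N(\Sigma)}{K}\Big\}+\mathcal X . \tag{2}$$
It is a polynomial of degree at most two in $\sigma^2$.

### Main Results: Penalized Likelihood

**Theorem 1.** *Fix $K$ and $G_0$, and let $n\to\infty$. Consider either of the following cases.*

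1. *(Dissimilar studies.) The polynomials $\pi_n(t)=n\Delta_{\rm lin}(t/n)$ converge to a polynomial $\pi$ of degree one.*
2. *(Similar studies.) $\delta=O(n^{-1/2})$, and the polynomials $\pi_n(t)=n^2\tilde\Delta(t/n)$ converge to a polynomial $\pi$ of degree two.*

*Suppose that $\pi(0)\ne0$ and that the positive roots of $\pi$ are simple. Then there is $\sigma_1>0$, independent of $n$, such that the following holds for all large $n$.*

*The function $\Delta$ has exactly as many zeros in $[0,\sigma_1^2]$ as $\pi$ has positive roots. It has the sign of $\pi(0)$ at $0$ and changes sign at each zero. The zeros are*
$$\tau_i=t_{i,n}/n+O(n^{-3/2}),$$
*where $t_{i,n}$ is the root of $\pi_n$ that converges to the $i$th positive root of $\pi$.*

The theorem concerns the exact risk difference, so it leaves no undecided interval around a transition point. Since $\sigma_1$ is fixed, the ratio of between-study to within-study variance ranges from zero to order $n$.

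**Theorem 2.** *There is a constant $C$, independent of $n$, $K$ and $G$, such that*
$$|\Delta-\tilde\Delta|\le C\varepsilon^2\min\{(\delta+\varepsilon)^3,\ \varepsilon\}\qquad\text{and}\qquad|\Delta-\Delta_{\rm lin}|\le C\varepsilon^3 .$$

Both theorems are proved in Appendix A. For similar studies, the terms of (2) are $O(\varepsilon^4)$ and the error is $O(\varepsilon^5)$.

Call the loss *matched* if $\int D_\phi(\mu_\theta,\mu_{\theta'})\,d\nu=\mathbb E^\theta\{\ell(\theta)-\ell(\theta')\}$ on $\Theta\times\Theta$. Log loss is matched when the test predictors are distributed like the pooled training predictors.

**Proposition 1.**

1. *If $\lambda=\lambda_k=0$ and $w_k=1/K$, then with $M_k=(H^{-1}H_k-I)/K$,*
$$\Delta_{\rm lin}=\tfrac12\sum_k\operatorname{tr}\{WM_k(G-V_k)M_k^T\}. \tag{3}$$
2. *If $\lambda=\lambda_k=0$, then $\mathcal X$ is a quadratic form in $(\sigma^2,1/n)$ with coefficients $O(1/K)$.*
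3. *If the loss is matched, then $W=H$, $\chi=0$ and $\mathcal X=-\rho\,\beta^T\Omega\,\Gamma[\Sigma]/K$.*

For least squares, (3) is exact at every sample size. It is a factored form of the variance comparisons in GPP and in Pesaran and Yang (2023). For every test design, ensembling is at least as good when $G\succeq V_k$ for all $k$, and merging is at least as good when $G\preceq V_k$ for all $k$.

### Special Case: Maximum Likelihood

In this subsection $\lambda=\lambda_k=0$ and $w_k=1/K$. We say that there is a *single transition at $\tau$* if, for some $\sigma_1>0$ and all large $n$,
$$R(\mu_{\rm ens})\le R(\mu_{\rm merge})\iff\sigma^2\ge\tau\qquad(0\le\sigma\le\sigma_1).$$

**Corollary 1.** *Suppose the $H_k$ converge to limits that are not all equal, $W$ has a positive definite limit, and $G_0$ is positive definite. Then there is a single transition, at*
$$\tau=\frac{\sum_k\operatorname{tr}(WM_kV_kM_k^T)}{\sum_k\operatorname{tr}(WM_kG_0M_k^T)}+O(n^{-3/2}).$$

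Call the studies *exchangeable* if $N_k=n$, the training predictors are drawn independently from one fixed distribution and averaged over, and $\nu$ is fixed. Then $\delta=0$ and $\Delta_{\rm lin}=0$, so the second-order terms decide the comparison.

**Corollary 2.** *Suppose the studies are exchangeable, $\langle G_0,G_0\rangle>0$ and $\langle H^{-1},H^{-1}\rangle>0$. There is $K_0$ such that each $K\ge K_0$ has a single transition, with*
$$n\tau=\left(\frac{\langle H^{-1},H^{-1}\rangle}{\langle G_0,G_0\rangle}\right)^{1/2}+O(K^{-1}+n^{-1/2}).$$
*In particular, if $G=rV$ for a scalar $r$, the transition is at $r=1+O(K^{-1}+n^{-1/2})$, whatever the likelihood, loss and test design.*

In logistic regression with a common training and test distribution, $\langle M,M\rangle>0$ unless $\{1-2\mu_\beta(x)\}x^TMx$ is almost surely linear in $x$.

For exchangeable studies with $G=rV$ and $\mathcal X=0$, equation (2) reads
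$$n^2\tilde\Delta=\frac{K-1}{8K^2}\Big\{4\mathsf e\,(r-1)+K\mathsf m_1(r^2-1)+(3\mathsf m_1-2\mathsf m_2)(r+1)^2\Big\}, \tag{4}$$
where $\mathsf e=\mathcal E[H^{-1}]$, $\mathsf m_1=\langle H^{-1},H^{-1}\rangle$ and $\mathsf m_2=\mathcal N(H^{-1})$ are nonnegative.

**Corollary 3.** *Suppose the studies are exchangeable, $P=1$, the loss is matched and $\mathsf m_1>0$. For every $K\ge2$ there is a single transition, and*
$$\frac{K-1}{K+1}\le\lim_{n\to\infty}\frac{\tau}{V}\le1 .$$

### Interpretation

With many exchangeable studies, (2) is close to $\{\langle G,G\rangle-\langle V,V\rangle\}/8$. An informal reading is as follows. The ideal prediction for a new study averages $\mu_\theta$ over a spread $G$ of parameter values. The merged learner uses one parameter value, so its spread is too small by $G$. The ensemble uses estimates with spread $G+V$, which is too large by $V$. The learner with the smaller discrepancy wins.

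When $G=rV$, the fraction of variation due to heterogeneity is $I^2=r/(1+r)$ (Higgins and Thompson, 2002). Corollary 2 places the transition at $I^2=1/2$. With few studies the spread of the ensemble is itself noisy. This costs the term $\mathcal N(\Sigma)$, which grows like $\sigma^4$ and can reverse the comparison a second time.

## Logistic Regression Example

Consider exchangeable studies fitted by logistic maximum likelihood, with equal weights. In training and testing, let $x=(1,x_2,\dots,x_P)$, where the $x_i$ are independent random signs. Let $\beta=(-\log2,0,\dots,0)$, so that $\mu_\beta=1/3$, and let $G=\sigma^2I$. The loss is any Bregman loss on probabilities, such as squared error or log loss.

**Proposition 2.** *Fix any $K\ge2$ and $P$. There is $\sigma_1>0$ such that the following holds for large $n$ and $\sigma\le\sigma_1$.*

1. *If $P=3$, ensembling is at least as good as merging if and only if $\tau_1\le\sigma^2\le\tau_2$, where*
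$$n\tau_1\to\tfrac92(5-2\sqrt3)\approx6.9,\qquad n\tau_2\to\tfrac92(5+2\sqrt3)\approx38.1 .$$
2. *If $P\ge5$, merging is strictly better throughout.*

So the single transition of GPP's theorem can fail for binary outcomes, even with squared error and uncorrelated random effects of equal variance.

## Discussion

For studies with substantially different designs, the formula of GPP locates the transition for general outcomes once Fisher information matrices replace Gram matrices. For similar studies that substitution is not enough. The curvature terms are of the same order or larger, and there may be no transition, one or two.

The results have limits. They assume a fixed number of parameters, a correctly specified likelihood, Gaussian random effects, and bounded penalties and weights chosen in advance. Theorem 1 requires large $n$ and $\sigma\le\sigma_1$, and we have not computed these thresholds. For ridge regression, the theorem of GPP is exact at every sample size and allows a misspecified mean, so it remains the sharper statement there. The semiparametric Cox model and nonsmooth learners such as the lasso are not covered.

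## Appendix A: Calculations and Proofs

### Moment Bounds

Put $\eta=\delta+\varepsilon$, which is bounded. Write $X=O_L(u)$ if $\|X\|_{L^i}\le C_iu$ for every finite $i$. These orders multiply by Hölder's inequality. They are preserved under averages over $k$ by Minkowski's inequality, so no constant in the proof of Theorem 2 depends on $K$. Set
$$\theta_k=\beta+\gamma_k,\qquad e_k=\hat\theta_k-\beta,\qquad d=\hat\theta-\beta,\qquad \mathbb P_kf=n^{-1}\sum_jf(Y_{jk},x_{jk}).$$

For functions $f$ built from derivatives of $\ell$, (C1) and Fubini's theorem give
$$\nabla_\theta\,\mathbb E_k^\theta f(\theta)=\mathbb E_k^\theta(\nabla f+fs). \tag{5}$$
Hence $g_k=0$ and $\partial_1g_k=-\partial_2g_k=H_k$ on the diagonal $\theta=\theta'$, where $\partial_1$ and $\partial_2$ refer to the two arguments. We also get Bartlett's identity
$$\mathbb E_k(\ell_{abc}+\ell_{ab}\ell_c+\ell_{ac}\ell_b+\ell_{bc}\ell_a+\ell_a\ell_b\ell_c)=0. \tag{6}$$
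The matrix $H_k$, its derivative and each moment in (6) are linear combinations of derivatives of $g_k$. They therefore differ from their averages over $k$ by $O(\delta)$.

By (C2), there is $r_0>0$ such that the ball $|\theta-\beta|\le2r_0$ is interior to $\Theta$ and $H_k(\theta)\succeq c_0I$ on it. Inverse information matrices are cut off smoothly between the radii $r_0$ and $2r_0$.

The event $|\gamma_k|>r_0$ has probability $O(\varepsilon^i)$ for every $i$. Off this event, apply Rosenthal's inequality conditionally on $\gamma_k$, and then the Sobolev embedding on $\Theta$. This gives, for each $i\ge1$,
$$\sup_{\theta\in\Theta}|(\mathbb P_k-\mathbb E_k^\beta)\nabla^i\ell(\theta)|=O_L(\varepsilon). \tag{7}$$
Comparing the penalized likelihood at $\hat\theta_k$ and at $\beta$ now gives $c_0|e_k|^2\le O_L(\varepsilon)|e_k|$. Thus $e_k=O_L(\varepsilon)$, and likewise $d=O_L(\varepsilon)$.

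It follows that identities requiring $|\gamma_k|,|e_k|,|d|\le r_0$, including the score equations, hold up to errors that are $O_L(\varepsilon^i)$ for every $i$. We omit these errors.

The *basic variables* of study $k$ are the coordinates of $\gamma_k$ and the centered sums $(\mathbb P_k-\mathbb E_k^{\theta_k})f(\theta_k)$, the latter set to zero if $|\gamma_k|>r_0$. They have mean zero and are $O_L(\varepsilon)$. Given $|\gamma_k|\le r_0$, a conditional cumulant of order $i\ge2$ of the sums is $n^{1-i}$ times a smooth function of $\theta_k$. Since $\gamma_k$ is Gaussian, the law of total cumulance shows that
$$\text{basic variables have third cumulants }O(\varepsilon^4)\text{ and fourth cumulants }O(\varepsilon^5). \tag{8}$$
In particular, for basic variables $X_1,\dots,X_4$,
$$\operatorname{cum}(X_1X_2,X_3,X_4)=E(X_1X_3)E(X_2X_4)+E(X_1X_4)E(X_2X_3)+O(\varepsilon^5). \tag{9}$$

Let $h_k=H_k(\theta_k)^{-1}\mathbb P_ks(\theta_k)$. For a partial derivative $f$ of $\ell$, define its residual in study $k$ by
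$$f^\perp(\theta)=f-E_\theta(f\mid x)-\mathbb E_k^\theta(fs^T)H_k(\theta)^{-1}s .$$
For all $\theta$ near $\beta$ we have $\mathbb E_k^\theta f^\perp=0$ and $\mathbb E_k^\theta f^\perp s=0$. So the *residual variable* $\mathbb P_kf^\perp(\theta_k)$ is basic, and given $\gamma_k$ it is centered and uncorrelated with $h_k$. Differentiating the two identities with (5), and writing $J=\mathbb E_k^\theta\nabla^2f^\perp$, gives
$$\mathbb E_k^\theta\nabla f^\perp=0,\qquad \mathbb E_k^\theta(\nabla f^\perp s^T)=-J,\qquad \mathbb E_k^\theta(f^\perp ss^T)=J-\mathbb E_k^\theta(f^\perp\nabla^2\ell). \tag{10}$$

### Expansions for One Study

Define
$$F_k(\theta)=Kw_k\,g(\hat\theta_k,\theta)-\mathbb P_ks(\theta)+\lambda_k\Omega\theta/n,\qquad A_k=\nabla F_k(\hat\theta_k),\qquad T_k=\nabla^2F_k(\hat\theta_k),$$
and put $D_k=H_k-H$ and $\tilde D_k=H_k-Kw_kH$.

The first part of the next lemma adds random effects to classical cumulant formulas (McCullagh, 1987). The third part is a moment form of the observation of Efron and Hinkley (1978) that the observed information governs the variance of the estimator.

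**Lemma 1.**

1. *We have $e_k=\gamma_k+h_k+O_L(\varepsilon^2)$ and $\operatorname{Cov}(e_k)=G+V_k+O(\varepsilon^4)$. Moreover,*
$$Ee_k=-\tfrac12\Gamma[V]-\lambda_kH^{-1}\Omega\beta/n+O(\eta\varepsilon^2),\qquad \operatorname{cum}(e_k^a,e_k,e_k^T)=\kappa^a+O(\eta\varepsilon^4).$$
2. *There are arrays $U_k,U_k'$ of residual variables and a constant $T_k^0=O(\delta)$ with*
$$A_k=\tilde D_k+U_k+O_L(\eta\varepsilon),\qquad T_k=T_k^0+U_k'+O_L(\eta\varepsilon),$$
*and $E(U_k\otimes U_k)=n^{-1}\mathbb E_k(\psi\otimes\psi)+O(\eta\varepsilon^2)$.*
3. $\operatorname{cum}\{(A_k)_{ij},e_k,e_k^T\}=-n^{-2}H^{-1}\mathbb E_k(\psi_{ij}\psi)H^{-1}+O(\eta\varepsilon^4)$.

*Proof.* (1) Expanding the score equation about $\theta_k$ gives $e_k=\gamma_k+h_k+q_k+O_L(\varepsilon^3)$, where
$$(H_kq_k)_a=Z_{ai}h_k^i+\tfrac12\mathbb E_k(\ell_{aij})h_k^ih_k^j-\lambda_k(\Omega\beta)_a/n,\qquad Z=(\mathbb P_k-\mathbb E_k^{\theta_k})\nabla^2\ell(\theta_k).$$
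The covariance follows from $\operatorname{Cov}(h_k)=V_k+O(\sigma^2/n)$ and (8). The mean follows by taking expectations and using (6).

For the third cumulant, the terms $\operatorname{cum}(\gamma_k,h_k,h_k)$ give the $n^{-1}$ part of $\kappa$, because $\operatorname{Cov}(h_k\mid\gamma_k)=H_k(\theta_k)^{-1}/n$. The other terms containing $\gamma_k$ are $O(\varepsilon^5)$. Multiply each index of the remaining terms by $H_k$. By (9), up to $O(\varepsilon^5)$ they sum to
$$n^{-2}\,\mathbb E_k\{\ell_a\ell_b\ell_c+2(\ell_{ab}\ell_c+\ell_{ac}\ell_b+\ell_{bc}\ell_a)+3\ell_{abc}\}.$$
By (6) this equals $n^{-2}\mathbb E_k(\ell_{abc}-\ell_a\ell_b\ell_c)$. Replacing study quantities by pooled ones costs $O(\delta\varepsilon^4)$.

(2) Let $\psi_k=(-\nabla^2\ell)^\perp$. Since $\mathbb P_ks(\hat\theta_k)=\lambda_k\Omega\hat\theta_k/n$, we can write
$$A_k=\mathbb P_k\psi_k(\hat\theta_k)+\alpha_k(\hat\theta_k),$$
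where $\alpha_k$ is nonrandom and equals $H_k(\cdot)-Kw_kH(\cdot)+O(1/n)$ in $C^2$. Its $C^2$ norm is $O(\eta)$. For an entry $f^\perp$ of $\psi_k$, the first identity in (10) shows that $\mathbb P_k\nabla f^\perp(\theta_k)$ is basic. Therefore
$$\mathbb P_kf^\perp(\hat\theta_k)=\mathbb P_kf^\perp(\theta_k)+h_k^T\,\mathbb P_k\nabla f^\perp(\theta_k)+\tfrac12h_k^TJh_k+O_L(\varepsilon^3). \tag{11}$$
Take $U_k=\mathbb P_k\psi_k(\theta_k)$. Its covariance is as stated because $|\psi_k(\beta)-\psi|\le C\delta|s|$. The same argument with $-\nabla^3\ell$ handles $T_k$.

(3) By part 1, the term $\alpha_k(\hat\theta_k)$ contributes $O(\eta\varepsilon^4)$. Insert (11) and the expansion of $e_k$ into the rest. The terms containing $\gamma_k$ are $O(\varepsilon^5)$, by (9) and the conditional orthogonality of the residual variable.

Put $J'=\mathbb E_k(f^\perp\nabla^2\ell)$, and multiply the remaining terms by $nH_k$ on both sides. By (9) and (10), their leading values are as follows.

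| Term of (11) | Taken with | Value |
|---|---|---|
| first | $(h_k,h_k)$ | $J-J'$ |
| first | $(h_k,q_k)$ and $(q_k,h_k)$ | $2J'$ |
| second | $(h_k,h_k)$ | $-2J$ |
| third | $(h_k,h_k)$ | $J$ |

The sum is $J'=-\mathbb E_k(f^\perp\psi_k)$, and the error before rescaling is $O(\varepsilon^5)$. Replacing $H_k,\psi_k$ by $H,\psi$ costs $O(\delta\varepsilon^4)$. ∎

Write $\doteq$ for equality up to $O(\eta^3\varepsilon^2)$. This absorbs $O(\eta^2\varepsilon^3)$ and $O(\eta\varepsilon^4)$. Let $E_*$ denote expectation when the $e_k$ are independent $N(0,\Sigma)$, and the residual variables are Gaussian with their true covariances and independent of the $e_k$.

**Lemma 2.** *Let $X$ be a monomial of degree $1$, $2$, $3$ or $4$ in the $e_k$ and the residual variables, with coefficient $O(\eta^2\varepsilon)$, $O(\eta^2)$, $O(\eta)$ or $O(1)$, respectively. Then $EX\doteq E_*X$. The same holds for averages of such monomials.*

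*Proof.* Replacing $e_k$ by $\gamma_k+h_k$ costs $O(\eta^2\varepsilon^3)$. After this replacement, the first moments agree and the second moments agree up to $O(\eta\varepsilon^2)$. By (8) and independence across studies, the third moments agree up to $O(\varepsilon^4)$ and the fourth up to $O(\eta\varepsilon^4)$. ∎

### Proof of Theorem 2

Put
$$\bar e=\operatorname{avg}e_k,\quad z_k=e_k-\bar e,\quad c=d-\bar e,\quad u_k=\hat\theta_k-\hat\theta=z_k-c,$$
$$S=\operatorname{avg}z_kz_k^T,\qquad S_w=\sum_kw_kz_kz_k^T,\qquad B(\theta)=W(\theta)H(\theta)^{-1}.$$
Under $E_*$, $\bar e$ is $N(0,\Sigma/K)$ and independent of the $z_k$, and $KS$ is Wishart with $K-1$ degrees of freedom. Hence $E_*S=\bar S$, and for symmetric $M,M'$,
$$\operatorname{Cov}_*(M[S],M'[S])=2(K-1)K^{-2}\operatorname{tr}(M\Sigma M'\Sigma). \tag{12}$$

**Step 1: the displacement along the model.** Let $y(\theta,\theta')=H(\theta')^{-1}g(\theta,\theta')$ and $a=\sum_kw_k\,y(\hat\theta_k,\hat\theta)$. This vector is a scoring step from $\hat\theta$ toward the Kullback–Leibler average studied by Liu and Ihler (2014).

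The score equations give $F_k(\hat\theta_k)=0$ and $H(\hat\theta)a=\operatorname{avg}F_k(\hat\theta)-\rho\Omega\hat\theta$. By (7) and the definition of $\delta$, $\sup_\Theta|\nabla^3F_k|=O_L(\eta)$. Expanding $F_k$ about $\hat\theta_k$ therefore yields
$$H(\hat\theta)a=-\operatorname{avg}A_ku_k+\tfrac12\operatorname{avg}T_k[u_ku_k^T]-\rho\Omega\hat\theta+O_L(\eta\varepsilon^3). \tag{13}$$
In particular $a=O_L(\eta\varepsilon)$.

On the other hand, $y(\theta+u,\theta)=u+\frac12\Gamma(\theta)[uu^T]+O(|u|^3)$, so
$$a=\sum_kw_kz_k-c+\tfrac12\Gamma\Big[\sum_kw_ku_ku_k^T\Big]+O_L(\varepsilon^3). \tag{14}$$
Since $\sum_kz_k=0$, we have $\sum_kw_kz_k=\operatorname{avg}(Kw_k-1)z_k=O_L(\delta\varepsilon)$. Thus $c=O_L(\eta\varepsilon)$ and $\sum_kw_ku_ku_k^T=S_w+O_L(\eta^2\varepsilon^2)$. Inserting Lemma 1(2) into (13) and (14) gives
$$\begin{aligned}a&=-H^{-1}\operatorname{avg}(\tilde D_k+U_k)z_k-b+O_L(\eta^2\varepsilon),\\ c&=H^{-1}\operatorname{avg}(D_k+U_k)z_k+b+\tfrac12\Gamma[S]+O_L(\eta^2\varepsilon).\end{aligned} \tag{15}$$
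Together with Lemma 1(1), this gives
$$Ed=E\bar e+Ec=\tfrac12\Gamma[G-\Sigma/K]-b_0+O(\eta^2\varepsilon). \tag{16}$$

**Step 2: the risk difference.** As in Komaki (1996), we split $v=\mu_{\rm ens}-\mu_{\hat\theta}$ into a part along the model and a curvature part. Uniformly in $\xi$,
$$\mu_{\theta+u}-\mu_\theta-\nabla\mu_\theta^Ty(\theta+u,\theta)=\tfrac12Q_\theta[uu^T]+\mathcal C_\theta(u)+O(|u|^4),$$
where $\mathcal C_\theta$ is a cubic form with smooth bounded coefficients. Hence, in supremum norm,
$$v=\nabla\mu_{\hat\theta}^Ta+\tfrac12Q_{\hat\theta}[S_w]+\operatorname{avg}\mathcal C(z_k)+O_L(\eta^2\varepsilon^2). \tag{17}$$
In particular $v=\nabla\mu^Ta+\frac12Q[S]+O_L(\eta\varepsilon^2)=O_L(\eta\varepsilon)$.

Let $m=E\mu_{\beta+\gamma_0}$. By (C3), in $L^1(\nu)$,
$$m-\mu_{\hat\theta}=-\nabla\mu_{\hat\theta}^Td+\tfrac12\nabla^2\mu[G+dd^T]+O_L(\varepsilon^3).$$
The definition of $R$ and Taylor's theorem give
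$$\begin{aligned}\Delta&=E\int\big[(m-\mu_{\hat\theta})\{\phi'(\mu_{\rm ens})-\phi'(\mu_{\hat\theta})\}-D_\phi(\mu_{\hat\theta},\mu_{\rm ens})\big]d\nu\\&=E\int\phi''(\mu_{\hat\theta})\{(m-\mu_{\hat\theta})v-\tfrac12v^2\}\,d\nu+O(\eta^2\varepsilon^3).\end{aligned} \tag{18}$$

Now insert (13) and (17). The product of $d$ with the cubic term is $\doteq0$ by Lemma 2, since under $E_*$ the vector $\bar e$ is centered and independent of the $z_k$. Also $\rho\,Ed^TB(\hat\theta)\Omega d\doteq\rho\operatorname{tr}(B\Omega\Sigma)/K$. We obtain
$$\Delta\doteq\rho\operatorname{tr}(B\Omega\Sigma)/K+I_1+I_2+I_3+I_4+I_5,$$
where
$$\begin{aligned}
I_1&=E\,d^TB(\hat\theta)\operatorname{avg}\{A_ku_k-\tfrac12T_k[u_ku_k^T]\},\\
I_2&=E\,d^T\zeta(\hat\theta),\\
I_3&=-\tfrac12E\,d^T\chi_{\hat\theta}[S_w-\bar S],\\
I_4&=\tfrac12E\int\phi''(\mu)\,\nabla^2\mu[G+\bar e\bar e^T]\,(\nabla\mu^Ta+\tfrac12Q[S])\,d\nu,\\
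I_5&=-\tfrac12E\int\phi''(\mu)\,(\nabla\mu^Ta+\tfrac12Q[S])^2\,d\nu .
\end{aligned}$$

**Step 3: the five terms.** Write $\omega=(K-1)/K^2$, $\;z_D=H^{-1}\operatorname{avg}D_kz_k$ and $\tilde z_D=H^{-1}\operatorname{avg}\tilde D_kz_k$. By Lemma 1(2),
$$E_*|W^{1/2}H^{-1}\operatorname{avg}U_kz_k|^2\doteq\omega\,\mathcal E[\Sigma]/n. \tag{19}$$

*The term $I_1$.* Let $\dot B$ be the derivative of $B$ in the direction $\bar e$. Then
$$I_1\doteq\operatorname{avg}E\,\bar e^TBA_kz_k+\operatorname{avg}E\big\{c^TBA_kz_k-\bar e^TBA_kc+\bar e^T\dot BA_kz_k-\tfrac12\bar e^TBT_k[z_kz_k^T]\big\}.$$
After substituting (15) and Lemma 1(2), Lemma 2 applies to the four terms in braces. The second and fourth are odd in $\bar e$ and the third is odd in $z$, so these vanish under $E_*$. By (19), the first contributes $E_*z_D^TW\tilde z_D+\omega\mathcal E[\Sigma]/n$.

For the leading term, Lemma 1 gives
$$EA_k=\tilde D_k+O(\eta\varepsilon),\qquad \operatorname{Cov}(A_k,e_k)=O(\eta\varepsilon^2),\qquad Ee_k=O(\varepsilon^2),$$
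and, with $\bar V=\operatorname{avg}V_k$,
$$Ez_k\bar e^T=(V_k-\bar V)/K+O(\varepsilon^4)=O(\eta\varepsilon^2). \tag{20}$$
Independence across studies gives $\operatorname{cum}(A_k,\bar e,z_k)=\omega\operatorname{cum}(A_k,e_k,e_k)$. Expanding the third moment in cumulants and using Lemma 1(3), we find
$$I_1\doteq K^{-1}\operatorname{avg}\operatorname{tr}\{B\tilde D_k(V_k-\bar V)\}+E_*z_D^TW\tilde z_D+\frac\omega n\,\mathcal E[\Sigma-V].$$

*The term $I_2$.* The function $\zeta$ and its derivatives are $O(\varepsilon^2)$, and $Edd^T=\Sigma/K+O(\eta\varepsilon^2)$. By (16),
$$I_2\doteq\{\tfrac12\Gamma[G-\Sigma/K]-b_0\}^T\zeta+\operatorname{tr}(\Sigma\nabla\zeta)/K .$$

*The term $I_3$.* The part arising from $\chi_{\hat\theta}-\chi$ is $\doteq0$ by Lemma 2, because under $E_*$ the matrix $S-\bar S$ is centered and independent of $\bar e$. By (15), Lemma 2 and (12),
$$E\,c^T\chi[S_w-\bar S]\doteq\tfrac12E_*\Gamma[S]^T\chi[S-\bar S]=\omega\sum_a\chi^a[\Sigma\Gamma^a\Sigma].$$
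For each $j$ we have $K^{-1}\sum_k(1_{j=k}-1/K)^2=\omega$, so Lemma 1(1) gives $\operatorname{cum}(\bar e^a,z_j,z_j^T)=\omega\kappa^a+O(\eta\varepsilon^4)$. The terms of $E\bar e^T\chi[S_w-\bar S]$ that involve means are $O(\eta\varepsilon^4)$, by (20) and $ES_w=\bar S+O(\eta\varepsilon^2)$. Thus
$$I_3\doteq-\frac\omega2\sum_a\chi^a[\kappa^a+\Sigma\Gamma^a\Sigma].$$

*The terms $I_4$ and $I_5$.* Use $\nabla^2\mu[M]=\nabla\mu^T\Gamma[M]+Q[M]$ and $\zeta=Wb-\frac12\chi[\bar S]$. By (15), Lemma 2, (12) and (19),
$$I_4\doteq-\tfrac12\Gamma[G+\Sigma/K]^T\zeta-\tfrac12b^T\chi[G+\Sigma/K]+\tfrac14\langle G+\Sigma/K,\bar S\rangle,$$
$$I_5\doteq-\tfrac12E_*\tilde z_D^TW\tilde z_D-\frac{\omega}{2n}\mathcal E[\Sigma]-\tfrac12b^TWb+\tfrac12b^T\chi[\bar S]-\tfrac18\langle\bar S,\bar S\rangle-\frac\omega4\mathcal N(\Sigma).$$

**Step 4: summation.** The terms in $\mathcal E$ sum to $\omega\mathcal E[G-V]/(2n)$. Since $\langle\Sigma,G-V\rangle=\langle G,G\rangle-\langle V,V\rangle$, the terms in $\langle\cdot,\cdot\rangle$ and $\mathcal N$ sum to the third term of (2). The remaining terms sum to $\mathcal X+\Lambda$, where
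$$\Lambda=\frac{\operatorname{avg}\operatorname{tr}\{B\tilde D_k(V_k-\bar V)\}+\rho\operatorname{tr}(B\Omega\Sigma)}K+E_*(z_D-\tfrac12\tilde z_D)^TW\tilde z_D-(b_0+\tfrac12b)^TWb .$$
We have shown that
$$\Delta\doteq\Lambda+\tilde\Delta-\Delta_{\rm lin}. \tag{21}$$

To identify $\Lambda$, let $\mathcal I(x)$ be the Fisher information of one observation at $\beta$. Consider the Gaussian linear model $Y_{jk}\sim N(\mathcal I(x_{jk})^{1/2}\theta_k,I)$, with predictions $\phi''(\mu_\beta)^{1/2}\nabla\mu_\beta^T\theta$ and half squared error as the loss. It satisfies (C1)–(C3) and has imbalance $O(\delta)$. It has the same $H_k$ and $W$, and hence the same $\Lambda$.

In this model $\psi$, $\Gamma$, $Q$ and $\nabla\zeta$ vanish, so (21) says that its risk difference is $\doteq\Lambda$. Its risk difference is exactly $\Delta_{\rm lin}$ for unconstrained ridge estimators. Restricting them to $\Theta$ changes this by $O(\varepsilon^i)$ for every $i$. Therefore $\Lambda\doteq\Delta_{\rm lin}$, and $\Delta\doteq\tilde\Delta$.

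Finally, comparing (13) and (14) to first order gives $d=H^{-1}\operatorname{avg}H_ke_k+O_L(\varepsilon^2)$. By (18),
$$\Delta=\tfrac12E\big|W^{1/2}H^{-1}\operatorname{avg}H_ke_k\big|^2-\tfrac12E\Big|W^{1/2}\sum_kw_ke_k\Big|^2+O(\varepsilon^3).$$
Lemma 1(1) shows that this is $\Delta_{\rm lin}+O(\varepsilon^3)$. Since $\tilde\Delta-\Delta_{\rm lin}=O(\varepsilon^4)$, both bounds follow. ∎

### Proof of Theorem 1

Let $l\in\{1,2\}$ be the degree of $\pi$. Put $t=n\sigma^2$ and $\varrho_n(t)=n^l\Delta(t/n)-\pi_n(t)$. Since $n\varepsilon^2=1+t$, Theorem 2 gives, in both cases,
$$|\varrho_n(t)|\le C\varepsilon(1+t)^l. \tag{22}$$
Surround the positive roots of $\pi$ by disjoint compact intervals in $(0,\infty)$ on which $\pi'\neq0$. Outside their interiors, for large $n$, $\pi_n$ has the sign of $\pi$ and $|\pi_n(t)|\ge c_1(1+t)^l$ for some $c_1>0$. Choose $\sigma_1$ so that $C\varepsilon<c_1$ for $\sigma\le\sigma_1$ and large $n$. Then $\Delta(t/n)$ has the sign of $\pi(t)$ there.

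It remains to show that each interval contains only one zero. We can write $\Delta=E\,\Phi(\gamma_0,\dots,\gamma_K)$, where $\Phi$ is the conditional expected loss difference. The function $\Phi$ does not depend on $\sigma$, and $E\Phi^2$ is bounded by (C3).

On the subspace that supports them, the random effects have a Gaussian density with covariance proportional to $t$. The $i$th $t$-derivative of this density, divided by the density, is $t^{-i}$ times a fixed polynomial in a chi-squared variable. By the Cauchy–Schwarz inequality, each $t$-derivative of $\Delta(t/n)$ is bounded on the interval, uniformly in $n$.

So on the interval $|\varrho_n^{(7)}|\le Cn^2$, while $|\varrho_n|\le Cn^{-1/2}$ by (22). For small $h>0$, Taylor's formula gives the standard interpolation bound
$$\sup|\varrho_n'|\le C\big(h^{-1}\sup|\varrho_n|+h^6\sup|\varrho_n^{(7)}|\big).$$
With $h=n^{-5/14}$, the right side is $O(n^{-1/7})$. Hence $\Delta(t/n)$ is strictly monotone on each interval for large $n$, and it has exactly one zero there. By (22), that zero is within $O(n^{-1/2})$ of $t_{i,n}$. ∎

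### Proofs of Proposition 1 and Corollaries 1–3

For part 1 of the proposition, let $L_k=H^{-1}H_k/K$. Then $\sum_kL_k=I$ and $L_kV_k=V/K$. Expanding $M_k=L_k-I/K$ gives
$$\sum_kM_kGM_k^T=\sum_kL_kGL_k^T-\frac GK,\qquad \sum_kM_kV_kM_k^T=\frac1{K^2}\sum_kV_k-\sum_kL_kV_kL_k^T .$$
Subtracting proves (3). Part 2 holds because $b=b_0=0$ and $\rho=0$.

For part 3, differentiate the matching identity in $\theta'$ to get
$$\int\phi''(\mu_{\theta'})\nabla\mu_{\theta'}(\mu_\theta-\mu_{\theta'})\,d\nu=g(\theta,\theta').$$
Differentiating once and twice in $\theta$ at $\theta=\theta'$ gives $W(\theta')=H(\theta')$ and $\chi_{\theta'}=0$. Then $\zeta=\rho\Omega\beta$ is constant, and the formula for $\mathcal X$ follows.

In Corollary 1, (3) shows that $\pi$ has positive slope and $\pi(0)<0$. Case 1 of Theorem 1 applies.

In Corollary 2, $\pi_n=\pi$ does not depend on $n$. By (2) and Proposition 1(2), its coefficients are within $O(1/K)$ of those of $\{t^2\langle G_0,G_0\rangle-\langle H^{-1},H^{-1}\rangle\}/8$. For large $K$ it is therefore negative at $0$ and has exactly one positive root, which is simple and within $O(1/K)$ of the stated value. Case 2 of Theorem 1 applies.

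In Corollary 3, $\mathcal X=0$ and $\mathsf m_1=\mathsf m_2$. The expression in braces in (4) becomes
$$4\mathsf e(r-1)+\mathsf m_1(r+1)\{(K+1)r-(K-1)\}.$$
This strictly convex quadratic is negative at $0$, nonpositive at $(K-1)/(K+1)$ and positive at $1$. Case 2 applies again. ∎

### Proof of Proposition 2

Let $v_\theta=\mu_\theta(1-\mu_\theta)$, so that $v_\beta=2/9$. Then $H=v_\beta I$ and $G=rV$ with $r=2n\sigma^2/9$. With $c_\phi=\phi''(1/3)v_\beta$, we have $W=c_\phi H$ and $\psi=v_\beta(xx^T-I)$. Since $|x|^2=P$, it follows that $\mathsf e=c_\phi P(P-1)$.

In logistic regression, $Q_\theta[M]/v_\theta$ is the residual of $(1-2\mu_\theta)x^TMx$ after $v_\theta$-weighted least squares projection on $x$. At $\beta$, the matrix $Q$ therefore has entries $v_\beta x_ix_j/3$ for distinct $i,j\ge2$, and zeros elsewhere. Hence
$$Q[I]=0,\qquad \chi=0,\qquad \mathsf m_1=0,\qquad \mathsf m_2=c_\phi(P-1)(P-2)/2 .$$
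The projection property gives $\int x\,Q_\theta[I]\,d\nu=0$ for all $\theta$. Thus
$$\chi_\theta[I]=\int\{\phi''(\mu_\theta)v_\theta-c_\phi\}\,x\,Q_\theta[I]\,d\nu=O(|\theta-\beta|^2).$$
So $\zeta$ and $\nabla\zeta$ vanish at $\beta$, and $\mathcal X=0$ for every loss $\phi$.

By (4), $\pi$ is a positive multiple of
$$4P(r-1)-(P-2)(r+1)^2 .$$
For $P=3$ this is $-(r^2-10r+13)$, with simple roots $5\pm2\sqrt3$. For $P\ge5$ it is negative for all $r\ge0$, because $(r+1)^2\ge8(r-1)$ and $8(P-2)>4P$. Case 2 of Theorem 1 gives both claims. ∎
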